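# EXACT MARGINAL VALUES FROM DERIVATIVES OF ORDER m+1 IN GENERIC NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In nonconvex programming, Lagrange multipliers usually give only outer estimates for the subgradients of the optimal value function. We show that higher derivatives close the gap for almost every $C^\infty$ program with $m$ constraints in finitely many variables, under the usual inf-compactness condition. "Almost every" refers to polynomial perturbations of the data. At every feasible right-hand side, the limiting and singular subgradients are given exactly by a fixed semialgebraic rule in the derivatives of order at most $m+1$ at the optimal solutions. No constraint qualification is needed. The order does not depend on the number of variables, and for $m$ equality constraints in $m$ variables it cannot be lowered. For the same programs we obtain a necessary and sufficient condition for local Lipschitz continuity of the optimal value function.

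## 1. INTRODUCTION

Consider the family of problems

$$(1.1)\qquad \text{minimize } f_0(x) \text{ over } x\in R^n \text{ subject to } f_i(x)+u_i\ \begin{cases}\le 0, & 1\le i\le s,\\ =0, & s<i\le m,\end{cases}$$

where $m\ge1$ and $f=(f_0,\dots,f_m)$ is of class $C^\infty$. Let $p(u)$ be the optimal value and $X(u)$ the set of optimal solutions. In all statements about $p$ we assume that

$$(1.2)\qquad \max\{f_0(x),\dots,f_s(x),|f_{s+1}(x)|,\dots,|f_m(x)|\}\to\infty\quad\text{as } |x|\to\infty .$$

Then $p$ is lower semicontinuous, and $X(u)$ is nonempty and compact when $p(u)<\infty$.

The marginal values of (1.1) are described by two sets. Write $y\in\partial^*p(u)$ if $y$ is a proximal subgradient, that is, the gradient at $u$ of a $C^2$ function supporting $p$ locally from below. Let $Y(u)$ consist of the limits of sequences $y^k\in\partial^*p(u^k)$ with $u^k\to u$ and $p(u^k)\to p(u)$. Let $Y_0(u)$ consist of the limits of $t_ky^k$ for such sequences, with $t_k\downarrow0$. Both sets are sections of the cone

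$$N(u)=\{(\lambda_0,y)\mid (y,-\lambda_0)\text{ is a limiting normal to epi}\,p\text{ at }(u,p(u))\},$$

namely

$$(1.3)\qquad Y(u)=\{y\mid(1,y)\in N(u)\},\qquad Y_0(u)=\{y\mid(0,y)\in N(u)\}.$$

Clarke's subgradient set is $\partial p(u)=\mathrm{cl\,co}\,[Y(u)+Y_0(u)]$, and $p$ is Lipschitz continuous near $u$ if and only if $Y_0(u)=\{0\}$. See [2] and [3, Chapters 8 and 9].

Every element of $N(u)$ is a Fritz John multiplier at some $x\in X(u)$, but a multiplier need not belong to $N(u)$. Rockafellar [1] proposed to remove the surplus by optimality conditions of increasing order, derived from augmented Lagrangians. This raises two questions. Do derivatives of some finite order identify $N(u)$ exactly? If so, what is that order?

The first-order estimate of Gauvin [4] was refined by second-order conditions in [5] and by higher-order conditions in Gollan [6]. Later estimates cover nonsmooth data [7] and directional subgradients [8]. These results are inclusions. The equalities in [7] and [9] rest on stability assumptions about the solution mapping. Genericity theorems such as [10] remove degeneracy by discarding exceptional values of $u$. Yet degeneracy at some values of $u$ survives all small changes of $f$, as the one-parameter classification in [11] already shows, and those are the values at issue here.

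We keep every $u$ and discard only exceptional data. Put $D=2m+5$, and let $\mathcal P$ be the space of polynomial maps $R^n\to R^{1+m}$ of degree at most $D$. A property holds for *almost every* $f$ if, for each $C^\infty$ map $g$, it holds for $f=g+\theta$ with Lebesgue-almost every $\theta\in\mathcal P$. If $g_0(x)/|x|^D\to\infty$, all these perturbations satisfy (1.2).

Our main result, Theorem 4, says that for almost every $f$ satisfying (1.2),

$$(1.4)\qquad N(u)=\bigcup_{x\in X(u)}K(u,x)\qquad\text{whenever } p(u)<\infty .$$

Here $K(u,x)$ is a cone of multipliers determined by the active indices and the derivatives of $f$ at $x$ of order at most $m+1$. Theorem 5 shows that order $m$ is insufficient when $n=m$ and $s=0$.

There is an analogy with Mather's theorem that a stable germ with values in $R^k$ is determined by its $(k+1)$-jet [12]. That theorem does not give (1.4), because stable maps fail to be dense in high dimensions. The topological equivalences which replace smooth ones there [13] need not preserve normal cones. We instead follow the minimizers of a penalty function while the data are deformed, and bound their number. Colliding minimizers are handled by Kergin interpolation [14], a device used for colliding zeros and critical points of random fields in [15] and [16]. Standard facts about semialgebraic sets, including quantifier elimination and dimension theory, are taken from [17].

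## 2. PROXIMAL NORMALS AND A CONTINUATION PRINCIPLE

Fix an index set $J\subset\{0,\dots,m\}$ containing $0$ and all $i>s$, and let

$$C=\{w\in R^J\mid w_i\ge0\text{ for } i\le s,\ \ w_i=0\text{ for } i>s\},\qquad d(w)=\min_{\sigma\in C}|w+\sigma| .$$

The function $d$ is the distance to $-C$ and is of class $C^1$ off $-C$. Its gradient is obtained by replacing $w_i$ with $\max(w_i,0)$ for $i\le s$ and normalizing. We also write $\mathcal P$ for the polynomial maps of degree at most $D$ with values in $R^J$.

For a closed ball $B\subset R^n$ and a smooth map $H:B\to R^J$, let

$$Z(H)=\{z\in B\mid H(z)\in-C\}.$$

If $Z(H)=\emptyset$ and $z$ minimizes $d\circ H$ over $B$, we call the unit vector $\lambda=\nabla d(H(z))$ a *residual direction* of $H$. Thus $-\lambda$ is a proximal normal to $H(B)+C$ at a point nearest the origin.

If $Z(H)\ne\emptyset$, let $\Lambda_s(H,B)$ be the set of limits of residual directions of smooth maps $H_k\to H$ in $C^D(B)$. Requiring $H_k-H\in\mathcal P$ defines $\Lambda_p(H,B)$, and requiring $H_k-H$ to be constant defines $\Lambda_c(H,B)$. Then

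$$\Lambda_c(H,B)\subset\Lambda_p(H,B)\subset\Lambda_s(H,B).$$

When $Z(H)$ consists of the center of $B$, these sets are unchanged by shrinking $B$, and we omit $B$.

The set $-\Lambda_c(H,B)$ consists of the unit limiting normals to $H(B)+C$ at the origin. With all indices present, $(\alpha,-u)\in f(R^n)+C$ is equivalent to $p(u)\le\alpha$. Hence (1.2) gives, for all large $B$,

$$(2.1)\qquad N(u)=R_+\Lambda_c(f-v,B),\qquad X(u)=Z(f-v),\qquad\text{where } v=(p(u),-u).$$

We shall locate residual directions by comparing two penalties. For a rational vector $a\in R^J$ with $|a|>1$, let

$$\kappa(w)=|w|+\varepsilon\,|w|^{-2}\max\{\langle a,w\rangle-|w|,0\}^3,\qquad \kappa(0)=0 .$$

Choose a rational $\varepsilon>0$ so small that $\kappa$ is convex and $\kappa(w)\le2|w|$. Define

$$\rho_1(w)=\tau\,d(w),\qquad \rho_2(w)=\min_{\sigma\in C}\kappa(w+\sigma).$$

Both functions are convex, positively homogeneous and semialgebraic. They are $C^1$ off $-C$, since they have differentiable upper supports there. We take $\tau\in(1,2)$ to be rational and different from the finitely many critical values of $\rho_2/d$.

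The pair $(\rho_1,\rho_2)$ is called a *test*, and its *cap* is the set of unit vectors $\lambda$ with $\langle a,\lambda\rangle>1$. There are countably many tests. Each satisfies $d\le\rho_j\le2d$ and

$$(2.2)\qquad \nabla\rho_1(w),\ \nabla\rho_2(w)\ \text{ are linearly independent when }\rho_1(w)=\rho_2(w)>0 .$$

Indeed, by Euler's identity the gradients are nonzero, and if parallel they are equal. Equality would make $\tau$ a critical value.

Put $\mu_j(H)=\min_B\rho_j\circ H$. We say that $H$ *passes* the test if

$$0<\mu_1(H)\le\mu_2(H).$$

**LEMMA 1.** *If $H$ passes a test, its residual directions lie in the cap. Conversely, if $\lambda\in\Lambda_s(H,B)$, there are tests with arbitrarily small caps containing $\lambda$, each of which is passed by a sequence converging to $H$ in $C^D(B)$.*

*Proof.* If $\nabla d(w)$ is outside the cap, then $\rho_2(w)=d(w)$. A residual direction outside the cap would therefore give $\mu_2(H)<\mu_1(H)$.

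For the converse, choose $a$ so that the cap is small and contains $\lambda$. The function

$$\beta(\lambda')=\min\{\kappa(w)\mid\langle w,\lambda'\rangle\ge1\}$$

is continuous on the unit sphere, and $1<\beta(\lambda)\le2$. Choose $\tau<\beta(\lambda)$.

Let $H_k\to H$ have residual directions $\lambda^k\to\lambda$, and put $\delta_k=\min_Bd\circ H_k$, so that $\delta_k\to0$. For $0<t<\delta_k$ let $G=H_k-(\delta_k-t)\lambda^k$. The set $G(B)+C$ contains $t\lambda^k$ and misses the open ball of radius $\delta_k$ about $-(\delta_k-t)\lambda^k$. After division by $t$, these balls increase to the half-space $\langle w,\lambda^k\rangle<1$ as $t\downarrow0$. Consequently

$$\mu_1(G)=\tau t,\qquad \liminf_{t\downarrow0}\mu_2(G)/t\ge\beta(\lambda^k).$$

For large $k$ and then small $t$, the map $G$ passes. ∎

Suppose $G$ passes a test. Call $(z,j)$ an *active pair*, and $z$ an *active point*, if $z\in B$ and $\rho_j(G(z))=\mu_1(G)$. Such a point minimizes $\rho_j\circ G$. The associated *active functional* is

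$$(2.3)\qquad \phi\mapsto\langle\nabla\rho_j(G(z)),\phi(z)\rangle .$$

**LEMMA 2.** *Let $H$ pass a test, let $Q$ be smooth, let $V$ be a finite-dimensional normed space of smooth maps, and let $L>0$. Suppose that whenever $G=H+tQ+\pi$ passes, with $0\le t\le1$, $\pi\in V$ and $\|\pi\|\le L$, the following hold:*

(a) *the active functionals of $G$ are linearly independent on $V$;*

(b) *they all vanish at $Q+\pi'$ for some $\pi'\in V$ with $\|\pi'\|<L$.*

*Then $H+Q+\pi$ passes for some $\pi\in V$ with $\|\pi\|\le L$.*

*Proof.* The pairs $(t,\pi)$ satisfying

$$0\le t\le1,\qquad\|\pi\|\le Lt,\qquad\mu_1(H)\le\mu_1(G)\le\mu_2(G)$$

form a compact set containing $(0,0)$. Choose one with $t$ maximal, and suppose $t<1$. By (a), there is $\pi''\in V$ at which the functional of each active pair $(z,j)$ has value $j$. Take $\varepsilon>0$ with $\|\pi'+\varepsilon\pi''\|<L$, and move $(t,\pi)$ in the direction $(1,\pi'+\varepsilon\pi'')$.

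By Danskin's formula, the right derivative of $\mu_j$ is the least derivative of $\rho_j\circ G$ over its minimizers. It equals $\varepsilon$ for $\mu_1$. If $\mu_2(G)=\mu_1(G)$, it equals $2\varepsilon$ for $\mu_2$. All the inequalities therefore persist for a short time, contrary to maximality. ∎

Our last tool is the Kergin interpolant [14] of a smooth map $H$ at nodes $a_0,\dots,a_k$:

$$z\mapsto\sum_{i=0}^k\int_{\Delta_i}H^{(i)}(\sigma_0a_0+\dots+\sigma_ia_i)[z-a_0,\dots,z-a_{i-1}]\,d\sigma .$$

Here $\Delta_i$ is the standard simplex, with total measure $1/i!$. This is a linear projection onto the polynomials of degree at most $k$. It matches $H$ at each node and $\nabla H$ at each repeated node. It is jointly continuous in the nodes and in $H\in C^k$, and smooth in the nodes when $H$ is smooth. When all nodes coincide it is the Taylor polynomial.

For $\mathbf z=(z_1,\dots,z_\ell)$ with $\ell\le m+3$, let $I_{\mathbf z}H\in\mathcal P$ be the interpolant with $D+1=2m+6$ nodes, obtained by listing each $z_i$ twice and filling the list with $z_1$.

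Finally, call $(z,j)$ a *contact of level* $\eta>0$ for $G$ if

$$(2.4)\qquad \rho_j(G(z))=\eta,\qquad\nabla(\rho_j\circ G)(z)=0 .$$

An active pair with $z$ interior to $B$ is a contact. Contacts at the points $z_i$, together with their functionals (2.3), are the same for $G$ and $I_{\mathbf z}G$.

## 3. STABILITY OF MARGINAL VALUES

We first show that, for almost every program, changing all the data produces no marginal values beyond those produced by changing $u$.

**THEOREM 1.** *For almost every $f$, one has*

$$\Lambda_s(f-v,B)=\Lambda_c(f-v,B)$$

*for every $v\in R^{1+m}$ and every ball $B$ such that $Z(f-v)$ is nonempty and interior to $B$.*

*Proof.* Fix $g$, a test, and $\ell\le m+2$. Let $S$ be the semialgebraic set of all

$$(\mathbf z,G,\eta,\nu)\in(R^n)^\ell\times\mathcal P\times(0,\infty)\times\mathcal P^*$$

such that the $z_i$ are distinct, each carries a contact of level $\eta$ for $G$, and $\nu$ is a linear combination of norm one of the functionals of these contacts. On the ambient space define the smooth map

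$$\vartheta=G-I_{\mathbf z}g\in\mathcal P .$$

We use the existence of Thom stratifications [18]. There is a finite partition of $\mathrm{cl}\,S$ into semialgebraic manifolds, of any prescribed finite smoothness and compatible with finitely many given semialgebraic subsets, with the following property. If points of a stratum $M$ converge to a point of a stratum $M'$, every limit of the kernels of $d(\eta|_M)$ contains the kernel of $d(\eta|_{M'})$. Choose it compatible with $S$, with each pattern of contacts, and with the condition that $\nu$ vanish on constants.

On a stratum in $S$, each contact satisfies $\rho_j((g+\vartheta)(z_i))=\eta$. Differentiate this identity. By (2.4) the motion of $z_i$ contributes nothing, so

$$\langle\nabla\rho_j(G(z_i)),(d\vartheta)(z_i)\rangle=d\eta .$$

The smooth one-form $\nu(d\vartheta)$ thus vanishes on the kernel of $d\eta$ in that stratum. By the Thom property it vanishes on every stratum in $\{\eta=0\}$.

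Consider a stratum in $\{\eta=0\}$ on which $\nu$ annihilates constants. Since $\nu\ne0$, the map from this stratum to $\mathcal P/R^{1+m}$ induced by $\vartheta$ is nowhere a submersion. Its image is null by Sard's theorem. Exclude all $\theta$ whose class lies in one of these images, for any $\ell\le m+2$ and any test. This excludes a null subset of $\mathcal P$.

Now let $f=g+\theta$ with $\theta$ not excluded, let $H=f-v$, and fix a test. For passing maps $G$ near $H$, the value $\mu_1(G)$ is small and all active points are interior to $B$. We claim that there is $c>0$ such that

$$(3.1)\qquad \|\nu|_{R^{1+m}}\|\ge c\,\|\nu|_{\mathcal P}\|$$

for all passing $G$ in some $C^D(B)$-neighborhood of $H$, and all combinations $\nu$ of active functionals at $m+2$ or fewer points.

Otherwise there are $G_k\to H$, tuples $\mathbf z^k\to\mathbf z$ of active points, and normalized combinations $\nu_k\to\nu$, where $\nu$ annihilates constants. The points $(\mathbf z^k,I_{\mathbf z^k}G_k,\mu_1(G_k),\nu_k)$ belong to $S$. At their limit, $\eta=0$ and $\vartheta=\theta-v$. This was excluded, so (3.1) holds.

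Elements of $\mathcal P$ take arbitrary values at $m+2$ distinct points. By (2.2), the active functionals at that many points or fewer are independent on $\mathcal P$, and by (3.1) they are independent on $R^{1+m}$. Hence there are at most $m+1$ active points, and (3.1) applies to all of them together. For smooth $Q$ it gives

$$|\nu(Q)|=|\nu(I_{\mathbf z}Q)|\le A\|Q\|_{C^D}\,\|\nu|_{R^{1+m}}\|$$

with a uniform constant $A$. There is therefore a constant vector $\pi'$, with $|\pi'|\le A\|Q\|_{C^D}$, such that all active functionals vanish at $Q+\pi'$.

Let $H_k\to H$ pass the test. For large $k$, Lemma 2 applies to $H_k$ with

$$Q=H-H_k,\qquad V=R^{1+m},\qquad L=A\|Q\|_{C^D}+1/k .$$

Thus arbitrarily small constant perturbations of $H$ pass the same test. Lemma 1 gives $\Lambda_s(H,B)\subset\Lambda_c(H,B)$. ∎

**COROLLARY 1.** *Let $f$ satisfy (1.2) and the conclusion of Theorem 1. Let smooth data $f^k$ converge to $f$ in $C^D$ on compact sets, with optimal value functions $p_k$. Suppose $u^k\to u$ and $p_k(u^k)\to p(u)<\infty$, these values being attained in a fixed bounded set. If $y^k\in\partial^*p_k(u^k)$, every cluster point of $(1,y^k)/|(1,y^k)|$ lies in $N(u)$.*

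*Proof.* For large $B$, the vector $-(1,y^k)$ is a proximal normal to $f^k(B)+C$ at $(p_k(u^k),-u^k)$. The cluster points therefore lie in $\Lambda_s(f-v,B)$, with $v$ as in (2.1). Apply Theorem 1. ∎

This also settles how far the sets $Y^1(u)\supset Y^2(u)\supset\cdots$ of [1, (3.27)–(3.32)] can decrease for such programs.

**COROLLARY 2.** *For $f$ as in Corollary 1, one has $Y^3(u)\subset Y(u)$ whenever $p(u)<\infty$.*

*Proof.* Let $y\in Y^3(u)$. Its defining condition of order three, in the direction $w=0$, supplies $x\in X(u)$, constants $A,\delta>0$, numbers $r_k$, and $(u^k,x^k,y^k)\to(u,x,y)$, with $x^k$ feasible for $u^k$, such that

$$f_0(x')\ge f_0(x^k)+\langle y^k,u'-u^k\rangle-r_k|u'-u^k|^2-A|x'-x^k|^3$$

whenever $x'$ is feasible for $u'$ and $|x'-x^k|\le\delta$.

Add $\varepsilon|x'-x^k|^2$ to the objective. This absorbs the cubic term on a ball whose radius is independent of $k$. By (1.2), feasible points outside that ball have perturbed cost exceeding $p(u)$ by a fixed amount, for large $k$ and $u'$ near $u$. Thus $y^k$ is a proximal subgradient for the perturbed program. Let $k\to\infty$ and $\varepsilon\downarrow0$ diagonally, and use Corollary 1. ∎

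The set $Y^3(u)$ is defined by limits over neighboring points, so Corollary 2 is not a formula in the derivatives at $x$. We turn to such a formula now.

## 4. THE ROLE OF HIGHER DERIVATIVES

Let $\mathcal P_0=\{G\in\mathcal P\mid G(0)=0\}$. Write

$$H_x(z)=(f_i(x+z)-f_i(x))_{i\in J},$$

and let $\hat H_x\in\mathcal P_0$ be its Taylor polynomial of degree $D$. When $x$ is feasible for $u$, we take $J$ to consist of $0$ and the active constraint indices. We call $x$ *degenerate* if the active constraint gradients are linearly dependent.

For any fixed $J$ we have the following principle:

$$(4.1)\qquad \begin{gathered}\text{if } W\subset\mathcal P_0 \text{ is semialgebraic of codimension greater than } n,\\ \text{then for almost every } f \text{ there is no } x \text{ with } \hat H_x\in W.\end{gathered}$$

Indeed, $(x,\theta)\mapsto\hat H_x$ is a submersion. The inverse image of $W$ is a finite union of manifolds of dimension less than $\dim\mathcal P$, so its projection to the space of $\theta$ is null.

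Say that $H$, with $H(0)=0$, has *growth of order* $q$ if $d(H(z))\ge c|z|^q$ near $0$ for some $c>0$. This depends only on the Taylor polynomial of degree $q$.

**THEOREM 2.** *For almost every $f$ and every $u$, a feasible point $x$ is locally optimal if and only if $H_x$ has growth of order $m+2$. If $x$ is locally optimal and degenerate, $H_x$ has growth of order $m+1$.*

*Proof.* Growth of any order implies strict local optimality. For the other assertions we use a condition of Kuo [19] and Yomdin's method for nearly critical values [20].

Take all $m+1$ components for the moment. Call $G\in\mathcal P_0$ *$q$-flat* if there are a nonempty index set $I$, nonzero points $z^k\to0$ and unit vectors $\lambda^k\in R^I$ with

$$(4.2)\qquad |G_I(z^k)|+|z^k|\,|\nabla G_I(z^k)^T\lambda^k|=o(|z^k|^q).$$

This is a semialgebraic condition on the terms of degree at most $q$. We claim that, for $2\le q\le D$, it has codimension at least $q-1$ among maps with any given linear part.

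Passing to subsequences and rescaling $\lambda^k$, we may divide the flat maps into finitely many classes. In each class the set $I$, an index $j\in I$, and a signed coordinate $t=\pm z_l$ are fixed, and along the sequence $\lambda_j=|\lambda|_\infty=1$ and $t=|z|_\infty$. It suffices to show that, for fixed $G$, only finitely many maps

$$G+\gamma(t)e_j,\qquad \gamma(t)=\gamma_2t^2+\dots+\gamma_qt^q,$$

belong to a given class.

Write $z'$ for the other coordinates. For $t,\varepsilon>0$, let $E_{t,\varepsilon}$ be the set of $(z',\lambda)$ with $|z'|_\infty\le t$, $\lambda_j=|\lambda|_\infty=1$, and

$$|G_i(t,z')|\le\varepsilon t^q\quad(i\in I\setminus\{j\}),\qquad |\nabla_{z'}G_I(t,z')^T\lambda|\le\varepsilon t^{q-1}.$$

These sets form a semialgebraic family. By semialgebraic triviality and triangulation [17], there is a bound $b$, independent of $t$ and $\varepsilon$, with two properties. Each set has at most $b$ components. Any two points of a component are joined within it by a semialgebraic arc on which each coordinate and each $G_i$ has at most $b$ intervals of monotonicity. Along such an arc,

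$$dG_j=\lambda^T\nabla_{z'}G_I\,dz'-\sum_{i\ne j}\lambda_i\,dG_i .$$

So $G_j$ varies by at most $A\varepsilon t^q$ on each component, with $A$ independent of $t$ and $\varepsilon$.

Suppose $b+1$ distinct polynomials $\gamma$ occurred, and fix $\varepsilon$. For each of them, $E_{t,\varepsilon}$ contains a point with $|G_j+\gamma(t)|\le\varepsilon t^q$ for arbitrarily small $t$. By semialgebraicity it does so for all small $t$. For each such $t$, two of the polynomials then differ by at most $(A+2)\varepsilon t^q$. This is impossible when $\varepsilon$ is small, and the claim follows.

At a local minimizer the $m+1$ gradients are dependent, a condition of codimension at least $n-m$. At a degenerate point the $m$ constraint gradients are dependent, a condition of codimension at least $n-m+1$. Take $q=m+2$ in the first case and $q=m+1$ in the second. Together with flatness, either condition has codimension at least $n+1$. By (4.1), for almost every $f$ there is no sequence (4.2) for $H=H_x$ at the points in question.

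Let $x$ be such a local minimizer. At a small nonzero $z\in Z(H)$, the vanishing components of $H$ would have independent gradients, since (4.2) is excluded. One could then lower the objective feasibly. Hence $Z(H)=\{0\}$ on a small ball.

If growth failed, we would have $d(H(a^k))=\varepsilon_k|a^k|^q$ with $0\ne a^k\to0$ and $0<\varepsilon_k\to0$. Minimize

$$d(H(z))+4\varepsilon_k|a^k|^{q-1}|z-a^k|\qquad\text{over } |z-a^k|\le|a^k|/2 .$$

A minimizer $z^k$ lies within $|a^k|/4$ of $a^k$. It satisfies

$$0<d(H(z^k))\le\varepsilon_k|a^k|^q,\qquad|\nabla(d\circ H)(z^k)|\le4\varepsilon_k|a^k|^{q-1}.$$

Take $\lambda^k=\nabla d(H(z^k))$ and a subsequence on which its support $I$ is constant. This gives (4.2), a contradiction. ∎

We can now define the multiplier rule. Let $T\in\mathcal P_0$ have degree at most $m+1$ and growth of order $m+1$. Its *completions* form the affine space

$$\mathcal A(T)=\{G\in\mathcal P_0\mid G(z)-T(z)=O(|z|^{m+2})\}.$$

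Each completion has $0$ as an isolated point of $Z(G)$, so we may put

$$(4.3)\qquad \mathcal K(T)=\bigcap_{G\in\mathcal A(T)}\Lambda_p(G).$$

In words, $\lambda\in\mathcal K(T)$ if every completion of $T$ can be approximated by polynomials whose residual directions tend to $\lambda$. This statement quantifies over finitely many real numbers. By Tarski–Seidenberg it is equivalent to a finite Boolean combination of polynomial inequalities in $\lambda$ and the coefficients of $T$.

**THEOREM 3.** *For almost every $f$, the following holds for every $x$ and $J$. If $H_x$ has growth of order $m+1$, and $T$ is its Taylor polynomial of that degree, then*

$$\Lambda_s(H_x)=\mathcal K(T).$$

*Proof.* Put $q=m+1$ and fix a test.

*Step 1: too many contacts seldom collide.* Let $\ell=m+3$. Let $\Gamma$ be the set of $(\mathbf z,G,\eta)$ such that $G\in\mathcal P$ has contacts of level $\eta>0$ at distinct points $z_1,\dots,z_\ell$. Values and first derivatives at these points can be prescribed freely in $\mathcal P$, and (2.4) imposes $n+1$ conditions at each. Thus

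$$\dim\Gamma\le\dim\mathcal P-\ell+1 .$$

The part of $\mathrm{cl}\,\Gamma$ where $\eta=0$ is disjoint from $\Gamma$, so its dimension is at most $\dim\mathcal P-\ell$. It is invariant under simultaneous translation of the points and the polynomial. Therefore the closed semialgebraic set

$$W=\{G\in\mathcal P_0\mid(\mathbf 0,G,0)\in\mathrm{cl}\,\Gamma\}$$

has dimension at most $\dim\mathcal P-\ell-n$. Its codimension in $\mathcal P_0$ is at least $\ell+n-|J|\ge n+2$.

It follows that the polynomials $T$ of degree at most $q$ for which $W\cap\mathcal A(T)$ has codimension at most one in $\mathcal A(T)$ form a semialgebraic set of codimension at least $n+1$. Apply (4.1) for all tests and all $J$. For almost every $f$ and every $x$ we obtain

$$(4.4)\qquad \hat H_x\notin W,\qquad \mathcal A(T)\setminus W\ \text{ is open, dense and connected in }\mathcal A(T).$$

*Step 2: changing the higher terms.* Let $H,H'$ be smooth with the same Taylor polynomial $T$ of degree $q$, and put $H^t=(1-t)H+tH'$. Choose a ball $B$ about $0$ and $c>0$ such that

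$$d(H^t(z))\ge c|z|^q\qquad(z\in B,\ 0\le t\le1).$$

Assume that the Taylor polynomials of degree $D$ of all the $H^t$ avoid $W$. Assume also that the test is passed by maps $H_k\to H$ in $C^D(B)$. We show that it is passed by arbitrarily small polynomial perturbations of $H'$.

Let $V$ be the polynomial maps of degree at most $q$. For small $r>0$ give $V$ the norm

$$\|\pi\|_r=\sum_{i=0}^q r^i\max_{|z|=1}|\pi_i(z)|,$$

where $\pi_i$ is the homogeneous part of degree $i$. On $|z|\le r$, the derivative of $H'-H$ of order $i\le q$ is $O(r^{q+1-i})$. Its Kergin interpolant at any $q+1$ nodes in this ball therefore has norm at most $Ar^{q+1}$, with $A$ independent of $r$.

Put $L=(A+1)r^{q+1}$ and $Q_k=H'-H_k$. For fixed $r$ and large $k$, all such interpolants of $Q_k$ have norm less than $L$.

Consider a passing map

$$G=H_k+tQ_k+\pi=H^t+(1-t)(H_k-H)+\pi,\qquad\|\pi\|_r\le L .$$

We have $|\pi(z)|\le(A+1)r\max(r,|z|)^q$. For small $r$ and then large $k$, it follows that

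$$d(G(0))<cr^q/4,\qquad d(G(z))\ge cr^q/2\quad(z\in B,\ |z|\ge r).$$

Since $d\le\rho_j\le2d$, all active points satisfy $|z|<r$.

For small $r$ and large $k$ there are at most $m+2$ active points. Otherwise we could take a sequence of such maps $G$, with $r\to0$, $k\to\infty$ and $t\to\bar t$, each having a tuple $\mathbf z$ of $m+3$ active points. Then $G\to H^{\bar t}$ in $C^D(B)$, $\mathbf z\to\mathbf 0$ and $\mu_1(G)\to0$. The points $(\mathbf z,I_{\mathbf z}G,\mu_1(G))$ lie in $\Gamma$. Their limit would place the Taylor polynomial of $H^{\bar t}$ in $W$.

As $m+2=q+1$, elements of $V$ take arbitrary values at the active points. With (2.2), this gives condition (a) of Lemma 2. Condition (b) holds with $-\pi'$ the interpolant of $Q_k$ at the active points, repeated if necessary to make $q+1$ nodes. Hence $H'+\pi$ passes for some $\|\pi\|_r\le L$. The coefficients of $\pi$ are $O(r)$, which proves the assertion.

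*Step 3: conclusion.* Let $\lambda\in\Lambda_s(H_x)$, and take a test furnished by Lemma 1. Apply Step 2 first from $H_x$ to $\hat H_x$, and then along polygonal paths in $\mathcal A(T)\setminus W$. By (4.4), every element of that set is a limit of passing polynomials. By density, so is every element of $\mathcal A(T)$. The choice of ball causes no difficulty, because one small ball serves for any bounded set of completions. Letting the cap shrink to $\lambda$ gives $\lambda\in\mathcal K(T)$.

Conversely, $\mathcal K(T)\subset\Lambda_p(\hat H_x)$. Lemma 1 and Step 2, applied from $\hat H_x$ to $H_x$, show that this set is contained in $\Lambda_s(H_x)$. ∎

For $x\in X(u)$, let $T$ be the Taylor polynomial of $H_x$ of degree $m+1$. If $x$ is degenerate and $T$ has growth of order $m+1$, define

$$K(u,x)=R_+\mathcal K(T),$$

with zeros inserted at the inactive indices. Otherwise let $K(u,x)$ be the Fritz John cone: the set of $\lambda$ with $\sum\lambda_i\nabla f_i(x)=0$, $\lambda_i\ge0$ for $i\le s$, and $\lambda_i=0$ for inactive $i$. For each active set, this is a fixed semialgebraic rule in the derivatives of order at most $m+1$.

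**THEOREM 4.** *For almost every $f$ satisfying (1.2), and every $u$ with $p(u)<\infty$, the set $X(u)$ is finite and (1.4) holds. In particular,*

$$(4.5)\qquad Y(u)=\bigcup_{x\in X(u)}\{y\mid(1,y)\in K(u,x)\},\qquad Y_0(u)=\bigcup_{x\in X(u)}\{y\mid(0,y)\in K(u,x)\}.$$

*Proof.* Take $f$ satisfying the conclusions of Theorems 1–3. Let $H=f-v$ and $B$ be as in (2.1), with $X(u)$ interior to $B$. By Theorem 2, the compact set $X(u)$ is discrete and hence finite. Choose small disjoint balls $B_x$ about its points. We claim that

$$(4.6)\qquad\Lambda_c(H,B)=\bigcup_{x\in X(u)}\Lambda_c(H,B_x).$$

Minimizers of $d\circ(H+c)$ approach $X(u)$ as $c\to0$, which gives one inclusion.

For the other, fix $x$ and take a smooth function $\chi\ge0$ vanishing exactly on $B_x$. Since $p(u)$ is the optimal value, $Z(H+\varepsilon\chi e_0)=\{x\}$ for each $\varepsilon>0$. Therefore

$$\Lambda_c(H,B_x)=\Lambda_c(H+\varepsilon\chi e_0,B).$$

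Letting $\varepsilon\downarrow0$ puts this set in $\Lambda_s(H,B)$, which equals $\Lambda_c(H,B)$ by Theorem 1. This proves (4.6).

The inactive components of $H$ are negative on $B_x$ and contribute nothing to residual directions. If $x$ is degenerate, Theorems 1, 2 and 3 thus give

$$\Lambda_c(H,B_x)=\Lambda_s(H,B_x)=\Lambda_s(H_x)=\mathcal K(T).$$

If $x$ is not degenerate, its Fritz John cone is a single ray. Stationarity of $d\circ(H+c)$ at its minimizers shows that $\Lambda_c(H,B_x)$ lies in this ray. The set is nonempty because $Z(H+\varepsilon e_0)=\emptyset$ for $\varepsilon>0$.

In both cases $R_+\Lambda_c(H,B_x)=K(u,x)$. Now use (2.1), (4.6) and (1.3). ∎

**COROLLARY 3.** *Under the hypotheses of Theorem 4, $\partial p(u)$ is the closed convex hull of the sum of the two sets in (4.5). The function $p$ is Lipschitz continuous near $u$ if and only if no cone $K(u,x)$, $x\in X(u)$, contains a vector $(0,y)$ with $y\ne0$.*

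*Proof.* Combine (4.5) with the facts following (1.3). ∎

It remains to show that the last derivative is needed, whatever null set of data is discarded.

**THEOREM 5.** *Let $n=m\ge1$ and $s=0$. There are smooth maps $g^+,g^-$, all of whose perturbations by $\mathcal P$ satisfy (1.2), with the following property. For any sets $\Theta^\pm\subset\mathcal P$ of full measure, there are $\theta^\pm\in\Theta^\pm$ and points $u,x$ such that:*

(a) *both programs $g^\pm+\theta^\pm$ have $x$ as their only optimal solution at $u$;*

(b) *their values and derivatives at $x$ agree through order $m$;*

(c) *their sets $Y_0(u)$ are opposite nonzero rays.*

*Proof.* Write $x=(t,w_1,\dots,w_{m-1})$ and set

$$g_0^\pm=t+\chi(x),\qquad g_i^\pm=w_i\quad(1\le i<m),\qquad g_m^\pm=\pm t^{m+1}+\sum_{i=1}^{m-1}w_it^i .$$

Here $\chi\ge0$ is smooth, vanishes near $0$, and equals $e^{|x|^2}$ for large $|x|$. For small $\theta$ and $u$, every feasible point of cost at most $1$ is near the origin. There $(\xi,\omega)=(f_0,(f_1,\dots,f_{m-1}))$ are coordinates, and $f_m=\psi(\xi,\omega)$ with $\pm\partial_\xi^{m+1}\psi>0$.

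At $\theta=0$ and $x=0$, the equations

$$\partial_\xi\psi=\dots=\partial_\xi^m\psi=0$$

have nonsingular Jacobian in $x$. They therefore have a unique nearby solution $x^\pm(\theta)$. They also define a submanifold $\Sigma$ in the space of pairs consisting of a point and an $m$-jet. This submanifold is the same for both signs.

The map sending $(x,\theta)$ to $x$ and the $m$-jet of $g^\pm+\theta$ at $x$ is a submersion. Restricting it to the graph of $x^\pm$ gives a submersion from a neighborhood of $0\in\mathcal P$ to $\Sigma$. The two submersions agree at $\theta=0$. By Fubini's theorem, the images of $\Theta^+$ and $\Theta^-$ both have full measure near that common value, so they meet.

Choose $\theta^\pm$ and $x$ accordingly, and put $u_i=-f_i(x)$. Then (b) holds. On the curve through $x$ where $\omega$ is constant, $\psi+u_m$ has a zero of order $m+1$ at $x$. By Taylor's formula it has no other zero nearby. This proves (a).

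Let $u'\to u$ with $p(u')\to p(u)$. The optimal solution is the leftmost zero of $\psi+u'_m$ on the corresponding curve, within a fixed small interval of $\xi$. At the left end of that interval the function has sign $\pm(-1)^{m+1}$. Hence $\pm(-1)^m\partial_\xi\psi\ge0$ at the solution, and this derivative tends to zero. Any $y\in\partial^*p(u')$ satisfies

$$1+y_m\partial_\xi\psi=0,\qquad y_i+y_m\partial_{\omega_i}\psi=0\quad(i<m).$$

Thus $\pm(-1)^my_m\to-\infty$. Points with proximal subgradients are dense in the graph of $p$, so such sequences exist. It follows that $Y_0(u)$ is the ray generated by

$$\mp(-1)^m(-\nabla_\omega\psi,1),$$

with the gradient evaluated at $x$. By (b), this gradient is the same for both programs, which proves (c). ∎

*Remarks.* Some restriction on the data is unavoidable in Theorem 4. The problems of minimizing $t$ subject to $\pm t^{2k}+u=0$ have opposite singular subgradients at $u=0$, although their derivatives agree through order $2k-1$. Theorem 5 establishes sharpness for equality constraints; a lower order may suffice when some of the constraints are inequalities. Finally, membership in (4.3) is decidable by quantifier elimination, but we make no claim that it can be decided efficiently.
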